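# A Comparison Inequality for the Uniform Deviation of Independent, Not Identically Distributed Samples

Claude

*Autonomous unpublished manuscript*

Let $D_n$ be the largest deviation, over a countable class of sets with $n$th shatter coefficient $s$, between the empirical measure of $n$ independent observations and their average distribution. Let $D_n^*$ be the same quantity for an i.i.d. sample from that average. We prove that

$$ED_n\le ED_n^*+C\log(2s)/n$$

with a universal constant $C$, and that the order of the last term cannot be reduced. The same correction suffices for the exponential moments $Ee^{\theta nD_n}$, $0<\theta\le4$. A critical value of level $\alpha$ for $D_n^*$ has level at most $2\alpha$ for $D_n$ once $C\log(2s/\alpha)/n$ is added to it. The proofs rest on a Gaussian approximation. For a sum of independent centered vectors in $[-1,1]^N$, the expected largest coordinate is within $C\log N$ of its Gaussian value, whatever the covariance and the number of summands.

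*Key words and phrases:* Empirical distribution function, nonidentical distributions, shatter coefficient, Gaussian approximation, log-concavity.

## 1. INTRODUCTION

Consider independent random elements $X_1,\dots,X_n$ of a measurable space, with distributions $P_1,\dots,P_n$ and average distribution $\bar P=\sum_iP_i/n$. For a nonempty countable class $\mathcal A$ of measurable sets, put

$$D_n=\sup_{A\in\mathcal A}\Big|n^{-1}\sum_{i=1}^nI_A(X_i)-\bar P(A)\Big|.\tag{1.1}$$

Define $D_n^*$ in the same way from an i.i.d. sample $Y_1,\dots,Y_n$ with distribution $\bar P$. Let $s$ be the largest number of subsets that $\mathcal A$ picks out of $n$ points. For the lower orthants of $\mathbb R^d$ (rational corners suffice), $D_n$ is the uniform deviation of the empirical distribution function and $s\le(n+1)^d$. In that case Devroye [1], following Singh [2], proves

$$P\{D_n\ge\epsilon\}\le2e^2(2n)^de^{-2n\epsilon^2},\qquad n\epsilon^2\ge d^2,\tag{1.2}$$

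first for equal $P_i$ and then, by going over the argument again, for arbitrary $P_i$. Uniform inequalities are still extended one proof at a time; see [3, Sect. 9.1.1] for a recent instance. One would rather know that $D_n$ is essentially no larger than $D_n^*$. Any bound, limit or simulated critical value for the i.i.d. case could then be carried over.

Comparisons of this kind are due to Hoeffding [4] for a single set and to Bretagnolle [5] for half-lines; see also [6, Chap. 25]. For general classes, symmetrization and Poissonization lose a constant factor in the deviation, which destroys the exponent in (1.2). The Gaussian counterparts of $D_n$ and $D_n^*$ are ordered by Anderson's inequality [7], so one may also pass through a Gaussian approximation. The soft-maximum method of Chatterjee [8] and of Chernozhukov *et al.* [9] leads in this way to

$$ED_n\le ED_n^*+O\big((\log(2s)/n)^{2/3}\big).\tag{1.3}$$

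Better rates of Gaussian approximation are given in [10]. The nearly optimal rates of [11, 12] depend on nondegeneracy conditions, which deteriorate when $\mathcal A$ contains almost equal sets.

We show that there is a universal constant $C$ such that, for all $n$, $P_1,\dots,P_n$ and $\mathcal A$,

$$ED_n\le ED_n^*+\frac{C\log(2s)}n,\tag{1.4}$$

and more generally

$$Ee^{\theta nD_n}\le(2s)^{C\theta}\,Ee^{\theta nD_n^*},\qquad0<\theta\le4.\tag{1.5}$$

Moreover, if $\alpha,\gamma\in(0,1]$ and $P\{D_n^*>\epsilon\}\le\alpha$, then

$$P\Big\{D_n>\epsilon+\frac{C\log(2s/\alpha)}{\gamma n}\Big\}\le(1+\gamma)\alpha.\tag{1.6}$$

The correction in (1.4) is the square of the usual bound $O((\log(2s)/n)^{1/2})$ on $ED_n^*$. Its order is best possible, and some correction is needed even for distribution functions. Indeed, whenever $10^4\le m\le n$, there is an example with $s=2^m$, and another with the orthants of $\mathbb R^{2m}$, in which

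$$ED_n\ge ED_n^*+\frac m{20n}.\tag{1.7}$$

For distribution functions, (1.6) says that a Kolmogorov–Smirnov band calibrated under i.i.d. sampling from $\bar P$ needs only a small widening to be valid for every independent sample with that average. At a fixed level and with $d\log n=o(n^{1/2})$, the widening can be taken $o(n^{-1/2})$ while $\gamma\to0$.

Inequality (1.5) reaches deviations of constant size, far outside the Gaussian range. Suppose for instance that $P\{D_n^*>u\}\le ce^{-2nu^2}$ for all $u>0$. Integrate this bound, and apply (1.5) and Markov's inequality with $\theta=4\epsilon$. The result is

$$P\{D_n\ge\epsilon\}\le(2s)^{4C\epsilon}\big(1+c\,\epsilon\sqrt{8\pi n}\big)e^{-2n\epsilon^2},\qquad0<\epsilon\le1.\tag{1.8}$$

Thus the exponent survives however the i.i.d. bound was proved.

The main step does not involve sets. Let $Z_1,\dots,Z_n$ be independent centered random vectors with values in $[-1,1]^N$, and let $S=\sum_iZ_i$. Let $G$ be a centered Gaussian vector with the covariance of $S$, which may be singular. There is a universal constant $C_0$ such that, for every $x\in\mathbb R^N$,

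$$\big|E\max_k(x_k+S_k)-E\max_k(x_k+G_k)\big|\le C_0\log N.\tag{1.9}$$

The error does not depend on $n$, whereas the method of [8] gives $O(n^{1/3}\log^{2/3}N)$.

We need a stronger form of (1.9). Fix $\theta\ge0$. For a real random variable $\xi$ write $\Lambda(\xi)=\theta^{-1}\log Ee^{\theta\xi}$, read as $E\xi$ when $\theta=0$. For a random vector $V$ write $\hat V_k=V_k-\Lambda(V_k)$. Let $q_1,\dots,q_N$ be positive numbers with sum one, and put $h_k=\log(1/q_k)$. Then, for every $x\in\mathbb R^N$,

$$\Lambda\big(\max_k(x_k+\hat S_k-C_0h_k)\big)\le\Lambda\big(\max_k(x_k+\hat G_k)\big)\le\Lambda\big(\max_k(x_k+\hat S_k+C_0h_k)\big).\tag{1.10}$$

The choice $\theta=0$, $q_k=1/N$ gives (1.9).

The soft maximum and the interpolation used for (1.10) are standard tools in the literature just cited. We add two observations. First, the probability that a given coordinate is the largest is log-concave in $x$, and this bounds the third derivatives of the smoothed maximum by a Fisher information. Second, a perturbation by an entropy, in the manner of an infimal convolution, produces a multiple of the same Fisher information with either sign, which absorbs the error.

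We have not tried to make the constants small. We do not know whether the term $\log(1/\alpha)$ can be removed from (1.6), although (1.5) needs no such term. For orthants, a logarithmic factor remains between (1.4) and (1.7).

## 2. PROOFS

*Proof of (1.10).* Let $\eta_0\ge1$ be a universal constant, to be chosen below, and put $\beta=1/(4\eta_0)$ and $C_0=\eta_0+1/\beta$. The constants implied by $O(\cdot)$ are universal and do not depend on $\eta_0$.

If $\theta\ge\beta$, then $C_0\theta\ge1$. Since $Ee^{\theta\hat S_k}=Ee^{\theta\hat G_k}=1$,

$$E\max_ke^{\theta(x_k+\hat S_k-C_0h_k)}\le\sum_kq_ke^{\theta x_k}\le\max_ke^{\theta x_k}\le E\max_ke^{\theta(x_k+\hat G_k)}.$$

This is the first inequality. The second follows on exchanging $S$ and $G$ and replacing $x$ by $x+C_0h$. The case $\theta=0$ is a limit of positive $\theta$. We may therefore assume $0<\theta<\beta$.

*Smoothing.* Define the convex function

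$$\sigma(y)=\beta^{-1}\log\sum_kq_ke^{\beta y_k},$$

which satisfies

$$\max_k(y_k-h_k/\beta)\le\sigma(y)\le\max_ky_k.\tag{2.1}$$

For $0\le t\le1$, let $V$ have coordinates $V_k=\sqrt{1-t}\,G_k-\theta(1-t)EG_k^2/2$, and put $\psi_t(y)=\Lambda(\sigma(y+V))$. Then $\psi_t$ is smooth and convex, $\psi_1=\sigma$, and $\psi_0(y)=\Lambda(\sigma(y+\hat G))$. The gradient $\pi=\nabla\psi_t(y)$ is a probability vector, with entries

$$\pi_k=e^{-\theta\psi_t(y)}\,E\big[q_k\exp\{\beta(y_k+V_k)-(\beta-\theta)\sigma(y+V)\}\big]>0.\tag{2.2}$$

Prékopa's theorem [13] states that integrating a log-concave function over some of its variables leaves a log-concave function of the others. Writing $V$ as an affine image of a standard normal vector, we see that both factors in (2.2) are log-concave in $y$. Hence the bilinear forms $\kappa_k=-\nabla^2\log\pi_k$ are positive semidefinite.

For $z,w\in\mathbb R^N$, let $\partial_z$ denote the derivative in the direction $z$, and write

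$$\|z\|=\max_k|z_k|,\qquad\langle z\rangle=\sum_k\pi_kz_k,\qquad\langle z,w\rangle=\sum_k\pi_kz_kw_k,\qquad v(z)=\langle z,z\rangle-\langle z\rangle^2.$$

Define a linear map $M$ and three quadratic forms by

$$(Mz)_k=\partial_z\log\pi_k,\qquad H(z)=\langle z,Mz\rangle,\qquad J(z)=\langle Mz,Mz\rangle,\qquad Q(z)=H(z)-\theta v(z).$$

Since $\langle w,Mz\rangle=\partial_w\partial_z\psi_t$, the map $M$ is self-adjoint for $\langle\cdot,\cdot\rangle$. Also $\langle Mz\rangle=0$, because $\sum_k\pi_k=1$. Both $\nabla\sigma$ and $\nabla\psi_t$ are probability vectors, so (2.2) gives

$$\|Mz\|\le2\beta\|z\|.\tag{2.3}$$

Let $p=\nabla\sigma(y+V)$, and let a tilde refer to the probability measure with density proportional to $e^{\theta\sigma(y+V)}$. Then $\pi=\tilde Ep$, and differentiation gives

$$H(z)=\beta\,\tilde E\Big[\sum_kp_kz_k^2-(p\cdot z)^2\Big]+\theta\,\widetilde{\operatorname{Var}}(p\cdot z).$$

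The same expression with both coefficients equal to one is $v(z)$. Thus $\theta v\le H\le\beta v$. So $M$ annihilates constant vectors, and its remaining eigenvalues lie in $[\theta,\beta]$. In particular,

$$\theta^2v(z)\le J(z),\qquad0\le\theta Q(z)\le J(z).\tag{2.4}$$

Gaussian integration by parts, applied to $e^{\theta\psi_t}$, gives

$$\partial_t\psi_t=-\tfrac12\sum_iEQ(Z_i).\tag{2.5}$$

*Bounds on derivatives.* We have $\partial_z^2\pi_k=\pi_k\{(Mz)_k^2-\kappa_k(z,z)\}$, and these numbers sum to zero. Therefore

$$\sum_k\pi_k\kappa_k(z,z)=J(z).$$

Since the $\kappa_k$ are positive semidefinite, it follows that

$$\sum_k|\partial_z^2\pi_k|\le2J(z),\qquad\sum_k\pi_k|\kappa_k(z,w)|\le\{J(z)J(w)\}^{1/2}.$$

Apply these bounds, together with (2.3) and (2.4), to the identities

$$\partial_wH(z)=\sum_kw_k\,\partial_z^2\pi_k,\qquad\partial_wv(z)=\sum_k\pi_k(Mw)_k(z_k-\langle z\rangle)^2,$$

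$$\partial_wJ(z)=\sum_k\pi_k(Mw)_k(Mz)_k^2-2\sum_k\pi_k(Mz)_k\,\kappa_k(z,w).$$

For $\|z\|\le1$ and $\|w\|\le2$ we obtain

$$\max\{|\partial_wQ(z)|,\,|\partial_wJ(z)|\}\le4J(z)+4\{J(z)J(w)\}^{1/2}.\tag{2.6}$$

*The perturbation.* Let $|\eta|\le\eta_0$. By (2.3), the map $y\mapsto\eta\log\pi(y)$ has Lipschitz constant at most $1/2$ for $\|\cdot\|$. Hence the equations

$$x_k=y_k+\eta\log(\pi_k(y)/q_k),\qquad1\le k\le N,\tag{2.7}$$

have a unique solution $y=y_t(x)$. It is continuous in $(t,x,\eta)$, and by the implicit function theorem it is smooth for $0<t<1$. Put $U_t(x)=\psi_t(y_t(x))$. From now on $\pi$, $M$, $v$, $Q$ and $J$ are evaluated at $y_t(x)$ and regarded as functions of $x$.

Under any variation of $(t,x,\eta)$ we have $\sum_k\pi_k\,d\log\pi_k=0$. Differentiating (2.7) and summing against $\pi$ therefore gives

$$\nabla U_t=\pi,\qquad\partial_tU_t=-\tfrac12\sum_iEQ(Z_i),\qquad\partial_\eta U_t=-\sum_k\pi_k\log\frac{\pi_k}{q_k}\le0,\tag{2.8}$$

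where the second identity uses (2.5). At $\eta=0$ we have $U_t=\psi_t$. Also $\log(\pi_k/q_k)\le h_k$, and $\psi_t$ increases in each coordinate. Consequently

$$\begin{aligned}\psi_t(x-\eta_0h)&\le U_t(x)\le\psi_t(x)&&\text{if }\eta=\eta_0,\\ \psi_t(x)&\le U_t(x)\le\psi_t(x+\eta_0h)&&\text{if }\eta=-\eta_0.\end{aligned}\tag{2.9}$$

When $x$ moves with velocity $z$, the point $y_t(x)$ moves with velocity $Kz$, where $K=(\mathrm{Id}+\eta M)^{-1}$. By (2.3), $\|Kz\|\le2\|z\|$. The map $K$ is self-adjoint, commutes with $M$, and has its eigenvalues in $[4/5,4/3]$. Hence $J(Kz)\le2J(z)$, and

$$\langle z,MKz\rangle=H(z)-\eta\langle Mz,KMz\rangle,\qquad\langle Mz,KMz\rangle\ge\tfrac45J(z).\tag{2.10}$$

Put $\Phi=e^{\theta U_t}$. Fix $t$, a point $x^0$, and vectors $z,z'$ with $\|z\|,\|z'\|\le1$. Let a superscript $\tau\in[0,1]$ indicate evaluation at $x^0+\tau z$. From (2.6) with $w=Kz$,

$$\Big|\frac d{d\tau}J^\tau(z')\Big|,\ \Big|\frac d{d\tau}Q^\tau(z')\Big|\ \le\ 6J^\tau(z')+4J^\tau(z).$$

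Use Gronwall's inequality, first with $z'=z$ and then with general $z'$. This gives

$$e^{-10}J^0(z)\le J^\tau(z)\le e^{10}J^0(z),\qquad J^\tau(z')+|Q^\tau(z')-Q^0(z')|=O\big(J^0(z)+J^0(z')\big).\tag{2.11}$$

By (2.8), $e^{-\theta}\le\Phi^\tau/\Phi^0\le e^\theta$. With (2.4) and (2.11) it follows that

$$\Phi^\tau Q^\tau(z')=\Phi^0\big\{Q^0(z')+O(J^0(z)+J^0(z'))\big\}.\tag{2.12}$$

*Interpolation.* Write $r=\sqrt t$ and

$$g(t)=E\exp\{\theta U_t(x+\widehat{rS})\}.$$

We claim that, for $\eta_0$ large enough, $g$ is nonincreasing when $\eta=\eta_0$ and nondecreasing when $\eta=-\eta_0$.

By independence, $\widehat{rS}=\sum_i\widehat{rZ_i}$. So by (2.8), for $0<t<1$ the derivative $g'(t)$ is a sum of $n$ terms, one for each $Z_i$. Fix $i$ and condition on the other summands. Write $Z=Z_i$, let $Z'$ be an independent copy of $Z$, and write the argument of $U_t$ as $x^0+rZ$. The point $x^0$ is now fixed. Superscripts refer to $x^0+\tau Z$. The conditional value of the $i$th term is $\theta(T_1-T_2)/2$, where

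$$T_1=\frac1rE\sum_k(Z_k-b_k)\,\Phi^r\pi_k^r,\qquad T_2=E\,\Phi^rQ^r(Z'),\qquad b_k=\frac{EZ_ke^{\theta rZ_k}}{Ee^{\theta rZ_k}}.$$

Put $j=EJ^0(Z)$. By (2.12),

$$T_2=\Phi^0\{EQ^0(Z)+O(j)\}.\tag{2.13}$$

To treat $T_1$, let $\rho_k=(MKZ)_k-\theta(Z_k-\langle Z\rangle)$. Then

$$\frac d{d\tau}\big\{e^{\theta(r-\tau)Z_k}\Phi^\tau\pi_k^\tau\big\}=e^{\theta(r-\tau)Z_k}\Phi^\tau\pi_k^\tau\rho_k^\tau.$$

Multiply by $Z_k-b_k$, integrate over $[0,r]$, and take expectations. The boundary term at $\tau=0$ vanishes by the definition of $b_k$. With $u_k=(Z_k-b_k)e^{\theta(r-\tau)Z_k}$ we find

$$T_1=\frac1r\int_0^rE\big[\Phi\,\langle u,\rho\rangle\big]^\tau\,d\tau.\tag{2.14}$$

We next replace $u$ by $Z$. Since $EZ_k=0$, the numerator of $b_k$ equals $EZ_k(e^{\theta rZ_k}-1)$ and the denominator is at least one. Hence $|b_k-b_l|=O(\theta)E|Z'_k-Z'_l|$, and so

$$|(u-Z)_k-(u-Z)_l|=O(\theta)\big(|Z_k-Z_l|+E|Z'_k-Z'_l|\big).$$

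Now $v(z)=\frac12\sum_{k,l}\pi_k\pi_l(z_k-z_l)^2$. Writing $E'$ for expectation over $Z'$ alone, we get from (2.4) and (2.11)

$$v^\tau(u-Z)=O\big(\theta^2v^\tau(Z)+\theta^2E'v^\tau(Z')\big)=O(J^0(Z)+j).$$

Also $\langle\rho\rangle=0$, and $\langle\rho,\rho\rangle=O(J(Z))$ by (2.4). The Cauchy–Schwarz inequality and (2.11) give

$$\langle u-Z,\rho\rangle^\tau=O(J^0(Z)+j).$$

On the other hand, (2.10) shows that $\langle Z,\rho\rangle=Q(Z)-\eta\langle MZ,KMZ\rangle$. Insert both facts in (2.14), use (2.12), and subtract (2.13). The terms $EQ^0(Z)$ cancel, leaving

$$T_1-T_2=O(\Phi^0j)-\frac\eta r\int_0^rE\big[\Phi\,\langle MZ,KMZ\rangle\big]^\tau\,d\tau.$$

By (2.10) and (2.11), the integrand is at least $\frac45e^{-11}\Phi^0j$. The constant in $O(\Phi^0j)$ does not depend on $\eta_0$. We can therefore fix $\eta_0$ so large that $\eta(T_1-T_2)\le0$ for $\eta=\pm\eta_0$. This proves the claim.

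For $\eta=\eta_0$, the claim and (2.9) give

$$\Lambda(\sigma(x+\hat S-\eta_0h))\le\Lambda(U_1(x+\hat S))\le U_0(x)\le\Lambda(\sigma(x+\hat G)).$$

For $\eta=-\eta_0$ they give

$$\Lambda(\sigma(x+\hat G))\le U_0(x)\le\Lambda(U_1(x+\hat S))\le\Lambda(\sigma(x+\hat S+\eta_0h)).$$

Apply (2.1) to both chains, after replacing $x$ by $x+h/\beta$ in the second. Q.E.D.

*Proof of (1.4) and (1.5).* We first pass to a finite class, using sampling and permutation arguments of the kind found in [14, 15]. Put $L=\log(2s)$.

Suppose that $s+1$ sets of $\mathcal A$ had pairwise symmetric differences of $\bar P$-measure greater than $2L/n$. The sample $Y_1,\dots,Y_n$ would fail to distinguish some pair with probability at most $\binom{s+1}2e^{-2L}<1$, contradicting the definition of $s$. So a maximal family $\mathcal A_0\subset\mathcal A$ separated in this way has at most $s$ members. Every $A\in\mathcal A$ has a neighbor $A_0\in\mathcal A_0$ with $\bar P(A\triangle A_0)\le2L/n$. Let $\mathcal B$ be the class of these differences $A\triangle A_0$. It picks at most $s^2$ subsets out of $n$ points.

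Let $f_1,\dots,f_N$ be the functions $\pm I_{A_0}$, $A_0\in\mathcal A_0$, so that $N\le2s$. Put

$$S_k=\sum_i\{f_k(X_i)-Ef_k(X_i)\},\qquad T=\max_kS_k,\qquad R=2L+\sup_{B\in\mathcal B}\sum_iI_B(X_i),$$

and define $S^*$ and $T^*$ likewise from the $Y_i$. Then

$$nD_n\le T+R,\qquad T^*\le nD_n^*.\tag{2.15}$$

Let $G$ and $G^*$ be the centered Gaussian vectors with the covariances of $S$ and $S^*$. With $a_i=Ef(X_i)-Ef(Y_1)\in\mathbb R^N$, we have $\operatorname{Cov}S^*-\operatorname{Cov}S=\sum_ia_ia_i^{\mathsf T}$. We may thus take

$$G^*=G+G',\tag{2.16}$$

with $G'$ centered Gaussian and independent of $G$. Then $\hat G^*=\hat G+\hat G'$ and $Ee^{\theta\hat G_k'}=1$. Conditioning on $G$ and selecting an index that maximizes $x_k+\hat G_k$, we see that

$$\Lambda\big(\max_k(x_k+\hat G_k)\big)\le\Lambda\big(\max_k(x_k+\hat G_k^*)\big).$$

Take $x_k=\Lambda(S_k)$. The inequality of the arithmetic and geometric means gives $x_k\le\Lambda(S_k^*)$. Two applications of (1.10), with $q_k=1/N$, now yield

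$$\Lambda(T)\le\Lambda(T^*)+2C_0L.\tag{2.17}$$

It remains to control $R$. We claim that, for a universal constant $C_1$,

$$Ee^{4R}\le e^{C_1L},\tag{2.18}$$

and that this still holds if the $X_i$ are replaced by independent variables with distributions at most $e^4P_i$.

Take $\ell=149>e^5$ independent copies $X_{i1},\dots,X_{i\ell}$ of the $i$th variable, and let $\nu_a(B)=\sum_iI_B(X_{ia})$. Then $E\nu_a(B)\le2e^4L$. Jensen's inequality, applied to the copies $a\ge2$, gives

$$E\sup_Be^{4\nu_1(B)}\le e^{2\ell e^4L}\,E\sup_B\exp\Big\{5\nu_1(B)-\sum_{a=1}^\ell\nu_a(B)\Big\}.$$

The last expectation is unchanged if the $\ell$ copies are permuted at random, independently for each $i$. Fix the $\ell n$ points, and suppose that $B$ contains $m_i$ of the copies of the $i$th variable. The average of the exponential over the permutations is

$$\prod_i\{1+(e^5-1)m_i/\ell\}\,e^{-m_i}\le1.$$

Since $\mathcal B$ picks at most $s^{2\ell}$ subsets out of $\ell n$ points, (2.18) follows.

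Now let $0<\theta\le4$. Under the measure with density proportional to $e^{\theta S_k}$, the $X_i$ are independent with distributions at most $e^4P_i$. Hence

$$Ee^{\theta T}e^{4R}\le\sum_kEe^{\theta S_k}e^{4R}\le Ne^{C_1L}\,Ee^{\theta T}.$$

Jensen's inequality, under the measure with density proportional to $e^{\theta T}$, turns this into

$$Ee^{\theta(T+R)}\le e^{(C_1+1)L\theta/4}\,Ee^{\theta T}.$$

Together with (2.15) and (2.17), this proves (1.5). Taking logarithms, dividing by $\theta$ and letting $\theta\downarrow0$ gives (1.4). Q.E.D.

*Proof of (1.6).* Keep the notation of the last proof, and put $\Gamma=\max_kG_k$ and $\Gamma^*=\max_kG_k^*$. Anderson's inequality [7] states that adding an independent centered Gaussian vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set. The $f_k$ come in pairs of opposite sign, so (2.16) gives

$$P\{\Gamma>u\}\le P\{\Gamma^*>u\}\qquad\text{for all }u.\tag{2.19}$$

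Let $\delta=\alpha/4$ and $\Delta=C_0\log(N/\delta)\ge C_0$. Adjoin to $S$ a coordinate that is identically zero, with $x_0=0$ and $q_0=1-\delta$, so that $h_0\le2\delta$. For the other coordinates take $x_k=-t$ and $q_k=\delta/N$. Do the same for $S^*$. By (1.10) with $\theta=0$,

$$E(\xi-t-\Delta)_+\le E(\zeta-t)_++2C_0\delta\qquad\text{for all real }t,$$

whenever $(\xi,\zeta)$ is one of $(T,\Gamma)$, $(\Gamma,T)$, $(T^*,\Gamma^*)$, $(\Gamma^*,T^*)$. For $a<b$ we have $\int_a^bP\{\xi>u\}\,du=E(\xi-a)_+-E(\xi-b)_+$. Using the last inequality for $(\xi,\zeta)$ and for $(\zeta,\xi)$, we get

$$\int_a^bP\{\xi>u\}\,du\le\int_{a-\Delta}^{b+\Delta}P\{\zeta>u\}\,du+4C_0\delta.$$

Apply this to $(T,\Gamma)$, then use (2.19), and then apply it to $(\Gamma^*,T^*)$. With $a=n\epsilon+2\Delta$ the result is

$$(b-a)P\{T>b\}\le(b-a+4\Delta)P\{T^*>n\epsilon\}+8C_0\delta.$$

Choose $b-a=8\Delta/\gamma$. Since $P\{T^*>n\epsilon\}\le\alpha$ by (2.15),

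$$P\{T>n\epsilon+10\Delta/\gamma\}\le(1+\gamma/2)\alpha+\gamma\alpha/4.$$

By (2.18), $R$ exceeds $\{C_1L+\log(4/(\gamma\alpha))\}/4$ with probability at most $\gamma\alpha/4$. Both this threshold and $10\Delta/\gamma$ are at most a universal multiple of $\log(2s/\alpha)/\gamma$. Now use (2.15). Q.E.D.

*Proof of (1.7).* In both examples $X_i=0$ for $i>m$.

For the first, let $X_i$ be uniform on $\{i,-i\}$ for $i\le m$. Let $\mathcal A$ consist of the $2^m$ sets formed by choosing one point from each of these pairs. Then $s=2^m$ and $nD_n=m/2$. If $N_j$ counts the $Y$'s equal to $j$, then

$$nD_n^*\le\tfrac12\Big|\sum_{i=1}^m(N_i+N_{-i})-m\Big|+\tfrac12\sum_{i=1}^m|N_i-N_{-i}|.$$

The first sum is binomial with mean $m$. Each difference $N_i-N_{-i}$ has second moment one and vanishes with probability at least $(1-1/n)^n\ge1/4$. By the Cauchy–Schwarz inequality,

$$nED_n^*\le\tfrac12\sqrt m+\tfrac{\sqrt3}4m\le\tfrac12m-\tfrac1{20}m.$$

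For the second example, let $X_i$, $i\le m$, be uniform on the segment joining the unit vectors $e_{2i-1}$ and $e_{2i}$ of $\mathbb R^{2m}$. An orthant whose corner has a negative coordinate misses the support. The other orthants contain the origin and cut from each segment a closed subinterval, possibly empty. These subintervals can be prescribed separately. Choosing the single points $X_i$ shows that $nD_n\ge m$.

For a subinterval $I$ of the $i$th segment, let $|I|$ be its relative length and $N(I)$ the number of $Y$'s in it. Let $\xi_i$ and $\zeta_i$ be the suprema of $N(I)-|I|$ and $|I|-N(I)$ over such $I$. With $N_0$ the number of $Y$'s at the origin,

$$nD_n^*\le|N_0-(n-m)|+\max\Big\{\sum_i\xi_i,\ \sum_i\zeta_i\Big\}.$$

Here $\xi_i$ is the number of points on the segment minus their range. There are at least two points with probability at least $1/4$, and the range then has conditional mean at least $1/3$. So $E\xi_i\le11/12$. Similarly, $\zeta_i$ is the longest gap. The segment is occupied with probability at least $1/2$, and $\zeta_i$ then has conditional mean at most $3/4$. So $E\zeta_i\le7/8$.

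The Efron–Stein inequality [16] bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one of them. Resampling one $Y_j$ changes $\sum_i\xi_i$ and $\sum_i\zeta_i$ by at most one each, and does so with probability at most $2m/n$. Both sums therefore have variance at most $m$, as does $N_0$. It follows that

$$nED_n^*\le\tfrac{11}{12}m+3\sqrt m\le m-\tfrac1{20}m.\qquad\text{Q.E.D.}$$
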